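# Identification and Stability in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the inverse problem of distributional policy evaluation: how much of a finite Markov decision process can be recovered from the distribution of the discounted return at one initial state? A single return value may arise from uncountably many reward sequences. Nevertheless, we show that the return distribution usually determines the law of the whole reward sequence, even when the number of states is unknown.

For finitely many reward values and any rational or transcendental discount factor $\gamma$, this holds exactly when distinct eventually periodic reward sequences have distinct returns. In particular, it holds for binary rewards and every rational $\gamma\ne1/2$. For general reward laws, it holds either for all but countably many $\gamma$ or for none, and we determine which.

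Under our identifiability conditions, the inverse map is Lipschitz, uniformly over all processes with a given number of states. This gives a reverse simulation lemma and the exact rank of the Gaussian limit of the certainty-equivalence estimator. It also gives confidence sets of diameter $O(N^{-1/2})$ for the reward process from $N$ observed returns alone.

## 1 Introduction

Distributional reinforcement learning describes a policy by the law of its discounted return, where classical methods keep only the mean [3]. The return distribution is commonly placed between a value function and a model of the environment. It records risk, but it appears to forget when each reward arrived and which states were visited.

Zhang, Peng, Liang, Yang and Zhang [22] developed a statistical theory for this object by treating it as a perturbation problem. They bounded the change in the return distribution caused by an error in the transition kernel. They also showed that the limiting estimation error is a linear image of the Gaussian error of the kernel. This invites the question of how much is lost in taking that image.

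One would expect a large loss. With binary rewards and $\gamma>(\sqrt5-1)/2$, every interior return value is produced by a continuum of reward sequences [7]. A return distribution is then compatible with a vast family of reward processes, and reward noise blurs it further.

We ask two questions about reward processes generated by finite MDPs: a) Does the return distribution at one state determine the process? b) If two return distributions are close, must the processes be close? Outside exceptional cases, both answers turn out to be yes.

### 1.1 Our Contributions

We fix the discount factor and a finite list of possible reward laws. The states, actions, policy and transition kernel are arbitrary, and many states may share a reward law. Our results are as follows.

1. For finite reward sets, we reduce identifiability of all stochastic models to that of deterministic ones (Theorem 3.1). For $\gamma=p/q$ in lowest terms and rewards in $\{0,1/L,\dots,1\}$, it holds exactly when $L<\max\{p,q-p\}$. Beyond this threshold, we characterize all pairs of models with the same return distribution (Theorem 3.2).

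2. For arbitrary reward laws, we prove a dichotomy governed by their moment generating functions (Theorem 3.3). Truncated Gaussians with distinct locations, as in the simulations of [22], give identifiability for every $\gamma$.

3. We prove a reverse perturbation bound that is linear and requires no mixing, no rank condition and no lower bound on transition probabilities (Theorem 3.4). From it we derive a two-sided simulation lemma, the rank of the Gaussian limit of [22], and inference from returns alone (Theorems 3.5, 3.6 and 4.1).

4. The technical difficulty is that a return cannot be decoded into rewards. We instead study linear relations among translates of return distributions. Such relations have a bounded range of interaction, and iterating the Bellman equation separates different first rewards beyond that range. The argument also applies to signed "transition matrices", which lets us treat the degenerate limits that arise in the proof of the Lipschitz bound.

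### 1.2 Related Works

**Statistical Theory of Distributional Reinforcement Learning.** The Wasserstein sample complexity of [22] was improved to the minimax order, up to logarithms, by Rowland et al. [19]. More recent work treats moment representations [5] and online inference [18]. These results run from the model or the data to the return distribution, as does the classical simulation lemma [13]. Our bounds run in the opposite direction.

**Recovering Models from Predictions.** Kastner et al. [12] call two models properly distribution equivalent if their return distributions agree at all states for a class of policies. Under Assumption 1 below, agreement for one policy at one state already forces all reachable transitions to agree.

The closest identification result we know is that of Letcher et al. [14], who recover a kernel from tables of action values. Their theorem for stochastic finite MDPs uses at least $|\mathcal S|$ reward functions. Batra [2] studies what the optimal actions for all rewards reveal about the kernel. We use one reward specification, one policy and one initial state. We know of no earlier recovery theorem from this information, except when the return itself can be decoded.

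**Hidden Markov Models and Non-integer Expansions.** Classical identifiability theory [4] starts from the law of the observed sequence, which is the object we recover. Several of our tools have precedents:

- Decomposing observation laws into linearly independent components is used in [6].
- Lemma A.1 and its refinement in Appendix C parallel the structure theory of shift-invariant spaces [11].
- Lemma G.1 is a version of a standard finiteness argument for automata in algebraic bases [1, 9, 10].
- Adding $\ell$-adic coordinates to a rational-base expansion is an idea from tiling theory [21].
- The quotient in Appendix E is the usual reduction of a weighted automaton [20]. The last step there is related to continuity of the matrix pressure [8].

Section 2 sets up the problem. Section 3 states the identification and perturbation results, and Section 4 applies them to inference. Section 5 discusses limitations. The proofs are in the appendices.

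## 2 Preliminaries

### 2.1 Problem Setting

A *model* $\theta$ consists of a finite MDP $\langle\mathcal S,\mathcal A,\mathcal P_R,P,\gamma\rangle$ with rewards in $[0,1]$, a stationary policy $\pi$ and an initial state $s_0$. It generates a trajectory $(S_t,A_t,R_t)_{t\ge0}$. Its return distribution $\eta_\theta=\eta^\pi(s_0)$ is the law of $\sum_t\gamma^tR_t$. The discount factor $\gamma\in(0,1)$ is fixed.

A *dictionary* $\rho=(\rho_1,\dots,\rho_m)$ is a list of linearly independent probability measures on $[0,1]$. A model is *over* $\rho$ if each reward law is a mixture $\mathcal P_R(\cdot\mid s,a)=\sum_i\lambda_i(s,a)\rho_i$. We may then generate $R_t$ by drawing a *label* $I_t\sim\lambda(S_t,A_t)$ and sampling from $\rho_{I_t}$. A finite reward set $\mathcal R$ corresponds to the dictionary $(\delta_r)_{r\in\mathcal R}$, and its labels are the rewards themselves.

We write $\Theta_d$ for the set of models over $\rho$ with at most $d$ states. Define
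$$Q_i(s,s')=\sum_a\pi(a\mid s)\lambda_i(s,a)P(s'\mid s,a),\qquad Q_w=Q_{w_0}\cdots Q_{w_{k-1}}$$
for a word $w$ of length $k$, with the identity matrix for the empty word. The matrix $\sum_iQ_i$ is stochastic. The labels begin with $w$ with probability $e_{s_0}Q_w\mathbf 1$, where $e_{s_0}$ is a coordinate row vector.

### 2.2 Metrics on Return Distributions and Reward Processes

We use the usual $W_1$, Kolmogorov–Smirnov and total variation metrics. For return distributions,
$$(1-\gamma)W_1\le \mathrm{KS}\le\mathrm{TV}.$$
A lower bound on $W_1$ therefore gives lower bounds on all three.

For two models, let $\mathrm{TV}_t$ be the total variation distance between their laws of $(I_0,\dots,I_t)$. It dominates the corresponding distance for $(R_0,\dots,R_t)$. For $\beta\in(0,1)$, put
$$D_\beta(\theta,\theta')=\sum_{t\ge0}\beta^t\,\mathrm{TV}_t .$$
The product measures $\rho_{w_0}\otimes\dots\otimes\rho_{w_t}$ are linearly independent. Hence $D_\beta=0$ exactly when the two reward sequences have the same law.

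**Proposition 2.1.** *Let $\eta_\theta^\beta$ be the law of $\sum_t\beta^tR_t$ under $\theta$. Then $W_1(\eta^\beta_\theta,\eta^\beta_{\theta'})\le2D_\beta(\theta,\theta')$.*

### 2.3 Distributional Bellman Equation and Rigidity

Let $\psi_i(u)=\int e^{ur}\rho_i(dr)$, and let $\phi$ be the column vector with entries $\int e^{ux}\,\eta^\pi(s)(dx)$. The distributional Bellman equation $\eta^\pi=\mathcal T^\pi\eta^\pi$ becomes
$$\phi(u)=\sum_{i=1}^m\psi_i(u)\,Q_i\,\phi(\gamma u).\tag{1}$$

We call $(\rho,\gamma)$ *identifying* if any two models over $\rho$ with the same return distribution have reward sequences with the same law. The two models may have different state spaces of any finite size.

We call $(\rho,\gamma)$ *rigid* if
$$c\phi=0\quad\Longrightarrow\quad cQ_i\phi=0\ \text{ for all } i$$
whenever the $Q_i$ are real square matrices, $c$ is a real row vector, and $\phi$ is a vector of formal power series solving (1). No positivity is assumed. Informally, a linear relation among return distributions must persist after restricting to each first label.

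**Proposition 2.2.** *A rigid pair is identifying.*

## 3 Statistical Analysis

We first determine when a pair is rigid. We then derive the non-asymptotic and asymptotic consequences of rigidity.

### 3.1 Results on Identifiability

**Theorem 3.1.** *Let $\mathcal R\subset[0,1]$ be finite and $\rho=(\delta_r)_{r\in\mathcal R}$. Suppose that $\gamma$ is transcendental, or is algebraic with no Galois conjugate of modulus one. The following are equivalent.*

*(a) $(\rho,\gamma)$ is rigid.*

*(b) $(\rho,\gamma)$ is identifying.*

*(c) Distinct eventually periodic sequences in $\mathcal R$ have distinct discounted sums.*

The hypothesis covers every rational $\gamma$. Eventually periodic sequences are exactly those produced by deterministic finite models. Thus, if the return identifies these models, its distribution identifies all stochastic ones. Coincidences among aperiodic sequences do no harm, although there may be uncountably many. The proof is in Appendix B.

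**Corollary 3.1.** *Let $\gamma=p/q$ in lowest terms.*

*(a) The reward set $\{0,1/L,\dots,1\}$ is rigid if $L<\max\{p,q-p\}$, and is not identifying otherwise.*

*(b) If $\gamma\neq1/2$, every finite reward set that is linearly independent over $\mathbb Q$ is rigid.*

For example, $\gamma=0.99$ allows $99$ equally spaced reward levels. With $100$ levels, a payment of $99$ units now has the same return as one unit at every later time.

**Extension I: Beyond the Threshold.** When identifiability fails for rational data, we can still say exactly what the return distribution forgets.

**Theorem 3.2.** *Let $\gamma=p/q$ in lowest terms and $L\ge1$. Two models with rewards in $\{0,1/L,\dots,1\}$ have the same return distribution if and only if their reward sequences can be coupled so that, almost surely,*
$$L(R'_t-R_t)=pK_{t+1}-qK_t\qquad(t\ge0)$$
*for random integers $K_t$ with $K_0=0$ and $|K_t|\le L/(q-p)$.*

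The only ambiguity is therefore borrowing $p$ units and repaying $q$ one step later, a bounded integer number of times. With $\Phi_t=qK_t/L$, the identity reads $R_t'=R_t+\gamma\Phi_{t+1}-\Phi_t$. This has the form of potential-based shaping [16], although $\Phi_t$ may depend on the whole trajectory.

Any coupling with equal returns gives a bounded real potential. The content of the theorem is that $K_t$ can be taken to be an integer. The proof is in Appendix C.

**Extension II: General Reward Distributions.** Call $\rho$ *polynomially independent* if $\sum_ip_i(u)\psi_i(u)=0$, with real polynomials $p_i$, forces every $p_i$ to vanish.

**Theorem 3.3.**

*(a) If $\rho$ is polynomially independent, then $(\rho,\gamma)$ is rigid for every $\gamma$ that is transcendental over the field generated by the moments of the $\rho_i$. This excludes only countably many $\gamma$.*

*(b) If $\rho$ is not polynomially independent, then $(\rho,\gamma)$ is not identifying for any $\gamma$.*

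*(c) Let $\nu_i$ be $\mathsf N(l_i,\tau)$ conditioned on $[0,1]$, with distinct $l_i$ and $\tau>0$. Then $(\nu,\gamma)$ is rigid for every $\gamma$.*

*(d) Fix any $\gamma$ and any laws $\rho_1,\dots,\rho_m$ on $[0,1]$. For all but countably many $\varepsilon\in[0,1]$, the laws $(1-\varepsilon)\rho_i+\varepsilon\nu_i$ form a rigid dictionary.*

Part (d) shows that rigid dictionaries are dense in total variation for each $\gamma$. Smoothness alone does not suffice. The transforms of polynomial densities on $[0,1]$ lie in $\mathbb R(u)+\mathbb R(u)e^u$, so any dictionary containing three such densities falls under (b). The proof is in Appendix D.

### 3.2 Results on Non-asymptotic Analysis

Our main quantitative result reverses Proposition 2.1.

**Theorem 3.4.** *Let $(\rho,\gamma)$ be rigid, $d\ge1$ and $\beta\in(0,1)$. There are finite constants $k_0,C_0,C$, depending only on $(\rho,\gamma,d,\beta)$, such that for all $\theta,\theta'\in\Theta_d$,*
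$$D_\beta(\theta,\theta')\le C_0\max_{j\le k_0}\Big|\int x^j\,d(\eta_\theta-\eta_{\theta'})\Big|\le C\,W_1(\eta_\theta,\eta_{\theta'}).$$

Taking $\beta=\gamma$, the map from the law of the reward process to the return distribution is bi-Lipschitz on $\Theta_d$. Moreover, finitely many moments of the return determine the process.

Injectivity and compactness alone would give only some modulus of continuity. A linear modulus is delicate because $\Theta_d$ contains models whose states nearly merge or are nearly unreachable. In Appendix E we rescale such models and pass to a limit. The limit need not be an MDP, which is why rigidity is formulated for signed matrices.

**Remark 3.1.** The constant must deteriorate with $d$. For binary rewards and $d\ge2$, consider the $2^{d-1}$ deterministic models that emit a word of length $d-1$ followed by zeros. Two of them have returns within $2^{2-d}/(1-\gamma)$, while their $D_\gamma$ distance is at least $\gamma^{d-2}/(1-\gamma)$. Hence $C\ge(2\gamma)^{d-2}$ when $\beta=\gamma$.

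We now turn to the setting of [22], where the rewards are known and the kernel is unknown. To recover the kernel itself, the reward laws must distinguish the state-action pairs.

**Assumption 1.** The laws $(\mathcal P_R(\cdot\mid s,a))_{(s,a)\in\mathcal S\times\mathcal A}$ form a dictionary that is rigid for $\gamma$.

Let $\mu(s,a)=\sum_t\gamma^t\,\mathbb P(S_t=s,A_t=a)$ be the occupancy measure of $(P,\pi,s_0)$. For an array $z$, put
$$\|z\|_\mu=\sum_{s,a,s'}\mu(s,a)\,|z_{s,a,s'}|.$$

**Theorem 3.5.** *Under Assumption 1 there is $c_*>0$, depending only on $\mathcal P_R$ and $\gamma$, such that for all policies $\pi$, states $s_0$ and kernels $P,P'$,*
$$c_*\|P'-P\|_\mu\le W_1\big(\eta^\pi_P(s_0),\eta^\pi_{P'}(s_0)\big)\le\frac{\gamma}{2(1-\gamma)}\|P'-P\|_\mu .$$

The upper bound is the usual simulation argument. The lower bound says that transition errors cannot cancel in the return distribution, as they can in the value $V^\pi(s_0)$.

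In particular, let $\widehat P_n$ be the empirical kernel from $n$ generative samples per pair, and let $\hat\eta_n^\pi=\eta^\pi_{\widehat P_n}$ be the certainty-equivalence estimator. On every sample, its error at the single state $s_0$ is comparable to $\|\widehat P_n-P\|_\mu$.

### 3.3 Results on Asymptotic Analysis

Let $\mathcal Z$ be the space of arrays $z$ that vanish wherever $P$ does and satisfy $\sum_{s'}z_{s,a,s'}=0$. The Gaussian limit $Z$ of $\sqrt n(\widehat P_n-P)$ is nondegenerate on $\mathcal Z$. With $b_{r,\gamma}(x)=r+\gamma x$, define
$$\mathbb G(z,\eta)(s)=\sum_{a,s'}\pi(a\mid s)\,z_{s,a,s'}\int(b_{r,\gamma})_\#\eta(s')\,\mathcal P_R(dr\mid s,a),$$
$$\mathcal Lz=\big[(\mathcal I-\mathcal T^\pi)^{-1}\mathbb G(z,\eta^\pi)\big](s_0).$$

Zhang et al. [22] proved that $\sqrt n(\hat\eta^\pi_n(s_0)-\eta^\pi(s_0))$ converges weakly to $\mathcal LZ$. The convergence is in the norm $\|\cdot\|_{W_1}$, the supremum over $1$-Lipschitz test functions.

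**Theorem 3.6.** *Under Assumption 1, for every $z\in\mathcal Z$,*
$$c_*\|z\|_\mu\le\|\mathcal Lz\|_{W_1}\le\frac{\gamma}{2(1-\gamma)}\|z\|_\mu .$$
*Consequently, the support of the Gaussian element $\mathcal LZ$ has dimension exactly*
$$\sum_{(s,a):\,\mu(s,a)>0}\big(|\operatorname{supp}P(\cdot\mid s,a)|-1\big).$$

Thus the limiting error of one return distribution determines the limiting error of every reachable transition probability.

## 4 Statistical Inference

Suppose we observe only $N$ independent returns from $\eta_\theta$, with no states, actions or individual rewards. Let $\bar\eta_N$ be their empirical distribution, and define
$$\mathcal C_N(\alpha)=\Big\{\theta'\in\Theta_d:\ \mathrm{KS}(\eta_{\theta'},\bar\eta_N)\le\sqrt{\log(2/\alpha)/(2N)}\Big\}.$$

**Theorem 4.1.** *Let $(\rho,\gamma)$ be rigid. For every $\theta\in\Theta_d$, $N\ge1$ and $\alpha\in(0,1)$, the set $\mathcal C_N(\alpha)$ contains $\theta$ with probability at least $1-\alpha$. With $C$ as in Theorem 3.4, its $D_\beta$-diameter is always at most*
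$$\frac{C}{1-\gamma}\sqrt{\frac{2\log(2/\alpha)}{N}}.$$

Any element of the set therefore estimates the reward process at rate $N^{-1/2}$, uniformly over $\Theta_d$. The order in $N$ is optimal when $m,d\ge2$, even if whole trajectories are observed. This follows from Le Cam's method, applied to two models that emit label $2$ at time zero with probabilities $\frac12\pm\frac1{4\sqrt N}$ and emit label $1$ otherwise.

**Example 4.1 (Other discount factors).** Proposition 2.1 and Theorem 3.4 give
$$W_1(\eta_\theta^\beta,\eta_{\theta'}^\beta)\le2C\,W_1(\eta_\theta,\eta_{\theta'}).$$
Returns recorded at discount $\gamma$ thus yield confidence sets of diameter $O(N^{-1/2})$ for the return distribution at any other discount $\beta$, including $\beta>\gamma$.

**Example 4.2 (Off-policy evaluation from returns).** Suppose Assumption 1 holds and $\mu(s,a)>0$ for all pairs. Restrict $\mathcal C_N(\alpha)$ to models with the given $\mathcal P_R$, $\pi$ and $s_0$. By Theorem 3.5, on the coverage event every kernel in this set is within $O(N^{-1/2})$ of $P$. The return distribution of every policy from every state is then estimated at the same rate.

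## 5 Discussions

We have shown that, within finite MDPs, one return distribution typically carries the entire law of the reward process, with a Lipschitz inverse.

Several questions remain. The constants in Theorem 3.4 come from a compactness argument and are not explicit. Remark 3.1 shows that they can grow exponentially with $d$, and we give no efficient reconstruction algorithm. For algebraic $\gamma$ with a conjugate of modulus one, condition (c) of Theorem 3.1 is still necessary, but we have not proved it sufficient. Finally, we have taken $\gamma$ and the dictionary as known. It would be interesting to know when the return distribution determines these too.

## References

[1] S. Akiyama, J. Thuswaldner and T. Zaïmi. Comments on the height reducing property II. *Indag. Math.*, 2015.

[2] N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

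[3] M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

[4] D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1957.

[5] J. Bringas Miranda, A. Garivier and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265.

[6] O. Darwin and S. Kiefer. Equivalence of hidden Markov models with continuous observations. arXiv:2009.12978.

[7] P. Erdős, I. Joó and V. Komornik. Characterization of the unique expansions $1=\sum q^{-n_i}$ and related problems. *Bull. Soc. Math. France*, 1990.

[8] D.-J. Feng and P. Shmerkin. Non-conformal repellers and the continuity of pressure for matrix cocycles. *Geom. Funct. Anal.*, 2014.

[9] C. Frougny. Representations of numbers and finite automata. *Math. Systems Theory*, 1992.

[10] A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.*, 1962.

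[11] R.-Q. Jia. Shift-invariant spaces on the real line. *Proc. Amer. Math. Soc.*, 1997.

[12] T. Kastner, M. A. Erdogdu and A.-m. Farahmand. Distributional model equivalence for risk-sensitive reinforcement learning. *NeurIPS*, 2023.

[13] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[14] A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster and O. Richardson. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[16] A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[17] A. Ostrowski. Sur les relations algébriques entre les intégrales indéfinies. *Acta Math.*, 1946.

[18] Y. Peng and L. Zhang. Online inference in distributional temporal-difference learning. arXiv:2608.14408.

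[19] M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.

[20] M. P. Schützenberger. On the definition of a family of automata. *Information and Control*, 1961.

[21] W. Steiner and J. Thuswaldner. Rational self-affine tiles. *Trans. Amer. Math. Soc.*, 2015.

[22] L. Zhang, Y. Peng, J. Liang, W. Yang and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262.

## A Notations and Some Basic Facts

We work in the field $\mathbb R((u))$ of formal Laurent series, with the automorphism $(\sigma f)(u)=f(\gamma u)$. Let $\mathcal E$ be the subring of finite sums $\sum_xa_xe^{xu}$, with $a_x,x\in\mathbb R$.

Distinct exponentials are linearly independent, so such a sum has a well-defined *support* $\{x:a_x\ne0\}$. The support of a vector or matrix is the union of the supports of its entries. The support of a product is contained in the sum of the supports.

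To *stack* two models, take block-diagonal matrices $Q_i$, concatenate the two vectors $\phi$, and put $c=(e_{s_0},-e_{s_0'})$. Equation (1) still holds, and $\phi(0)=\mathbf 1$. The function $c\phi$ is the transform of $\eta_\theta-\eta_{\theta'}$, and $cQ_w\mathbf 1$ is the difference between the two probabilities of $w$.

**Lemma A.1.** *Let $\mathcal O\supset\mathbb R$ be a subring of $\mathbb R((u))$, and let $\phi\neq0$ be a vector of series. There is a factorization $\phi=Bf$ in which $B$ has entries in $\mathcal O$ and full column rank, and the entries of $f$ form a basis of the span of the entries of $\phi$ over the fraction field of $\mathcal O$. For every row vector $v$ over $\mathcal O$,*
$$v\phi=0\iff vB=0 .$$

*Proof.* Choose a basis among the entries of $\phi$ and express all entries in it. Then divide the basis by a common denominator of the coefficients. The equivalence follows from the independence of the entries of $f$. ∎

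For a finite reward set, write $g(w)=\sum_{j<k}\gamma^jw_j$ for $w\in\mathcal R^k$. Iterating (1) and rescaling $u$ gives
$$\phi(\gamma^{-k}u)=\sum_{w\in\mathcal R^k}e^{\gamma^{-k}g(w)u}\,Q_w\,\phi(u).\tag{2}$$

## B Analysis of Theorem 3.1

We first show that linear relations among translates have a bounded range of interaction.

**Lemma B.1.** *For every vector $\phi$ of series there is a finite set $\Delta\subset\mathbb R$ with the following property. If row vectors $v,v'$ over $\mathcal E$ satisfy $(v+v')\phi=0$ and $v\phi\ne0$, then $x-x'\in\Delta$ for some $x\in\operatorname{supp}v$ and $x'\in\operatorname{supp}v'$.*

*Proof.* We may assume $\phi\ne0$. Apply Lemma A.1 with $\mathcal O=\mathcal E$, and put $F=\operatorname{supp}B$ and $\Delta=F-F$. The hypotheses give $vB=-v'B\ne0$. Hence $\operatorname{supp}v+F$ meets $\operatorname{supp}v'+F$. ∎

*Proof of Theorem 3.1.* Proposition 2.2 gives (a)⇒(b). Every eventually periodic sequence is generated by a deterministic finite model, so (b)⇒(c).

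Suppose (a) fails. Then some solution of (1) has $c\phi=0$ and $cQ_r\phi\ne0$ for some $r\in\mathcal R$. Take $\Delta$ from Lemma B.1. For $k\ge1$, split
$$\sum_{w\in\mathcal R^k}e^{\gamma^{-k}g(w)u}\,cQ_w=v+v',$$
where $v$ collects the words with $w_0=r$. Applying (2) with $k$ and with $k-1$ gives
$$(v+v')\phi=0,\qquad v(u)\phi(u)=e^{\gamma^{-k}ru}\,cQ_r\phi(\gamma^{1-k}u)\ne0 .$$
So for every $k$ there are $w,w'\in\mathcal R^k$ with $w_0\neq w_0'$ and $\gamma^{-k}(g(w)-g(w'))\in\Delta$. The set $\Delta$ does not depend on $k$.

Put $x_l=\gamma^{-l}\sum_{j<l}\gamma^j(w_j-w'_j)$. Then
$$x_0=0,\qquad\gamma x_{l+1}-x_l=w_l-w_l'\in\mathcal R-\mathcal R,\qquad x_k\in\Delta .$$
By Lemma G.1, all the $x_l$ lie in a finite set independent of $k$. For large $k$, there are therefore $1\le l<l'\le k$ with $x_l=x_{l'}$.

In each of the two words, keep the first $l$ letters and then repeat the letters in positions $l,\dots,l'-1$ forever. This gives two eventually periodic sequences with different first terms. Their associated sequence $(x_n)$ is eventually periodic, hence bounded. The difference of their discounted sums is $\lim_n\gamma^nx_n=0$, so (c) fails. ∎

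## C Analysis of Theorem 3.2

Suppose the coupling exists. The sum
$$\sum_t\gamma^t(pK_{t+1}-qK_t)=q\sum_t(\gamma^{t+1}K_{t+1}-\gamma^tK_t)$$
telescopes to zero, so the two returns are equal.

Conversely, stack two models with the same return distribution, so that $c\phi=0$. The idea is to show that the returns also agree in law when summed $\ell$-adically for the primes $\ell$ dividing $p$.

**A finitely supported substitute for $\phi$.** Let $\mathcal E_{\mathbb Q}\subset\mathcal E$ be the ring of sums with rational support. Take $\phi=Bf$ from Lemma A.1 with $\mathcal O=\mathcal E_{\mathbb Q}$.

For some integer $n\ge1$, the entries of $B$ lie in the principal ideal domain $\mathbb R[e^{u/n},e^{-u/n}]$. By the Smith normal form, $B=B_0T$, where $T$ is square and nonsingular and $B_0$ consists of the first columns of a matrix $U$ invertible over this ring.

Then $\phi=B_0f_0$ with $f_0=Tf$. The entries of $f_0$ are still independent over the fraction field of $\mathcal E_{\mathbb Q}$. They are entries of $U^{-1}\phi$, so they are power series.

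Put $b(u)=B_0(u)f_0(0)$. Then $b(0)=\phi(0)=\mathbf 1$, and for row vectors $v$ over $\mathcal E_{\mathbb Q}$,
$$v\phi=0\ \Longrightarrow\ vB_0=0\ \Longrightarrow\ vb=0 .$$
Write $b_s=\sum_{x\in F}b_{s,x}e^{xu}$, where $F\subset\mathbb Q$ is finite and $\sum_xb_{s,x}=1$.

By (2), the implication applies to $v=\sum_{w\in\mathcal R^k}e^{\gamma^{-k}g(w)u}cQ_w$. Comparing coefficients of exponentials gives
$$\sum_{w,s,x}(cQ_w)_s\,b_{s,x}\,\delta_{g(w)+\gamma^kx}=0 .$$
Let $G_k=\sum_{t<k}\gamma^tR_t$. For every function $h$ on $\mathbb Q$, it follows that
$$\mathbb E\sum_{x\in F}b_{S_k,x}\,h(G_k+\gamma^kx)=\mathbb E\sum_{x\in F}b_{S'_k,x}\,h(G'_k+\gamma^kx).\tag{3}$$

**Passing to the limit.** Embed $\mathbb Q$ diagonally in the Polish space
$$\mathbb A=\mathbb R\times\prod_{\ell\mid p,\ \ell\text{ prime}}\mathbb Q_\ell .$$
In every factor $|\gamma|<1$. Hence $G_k+\gamma^kx$ converges in $\mathbb A$ to a limit $\mathbf G$ that does not depend on $x$.

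Take $h$ bounded and continuous on $\mathbb A$. The coefficients $b_{s,x}$ are bounded and sum to one over $x$, so dominated convergence in (3) gives $\mathbb Eh(\mathbf G)=\mathbb Eh(\mathbf G')$. Thus $\mathbf G$ and $\mathbf G'$ have the same law. Sampling both reward sequences conditionally on a common value gives a coupling with $\mathbf G=\mathbf G'$.

**Integrality.** Under this coupling, put $\xi_j=L(R'_j-R_j)\in\mathbb Z$ and
$$K_t=\frac1q\sum_{j<t}(q/p)^{t-j}\xi_j\in\mathbb Z[1/p].$$
Then $K_0=0$ and $pK_{t+1}-qK_t=\xi_t$.

In each factor of $\mathbb A$ we have $\sum_j\gamma^j\xi_j=0$, and therefore
$$qK_t=-\sum_{j\ge t}\gamma^{j-t}\xi_j .$$
The $\ell$-adic factors give $|K_t|_\ell\le1$ for all $\ell\mid p$, so $K_t\in\mathbb Z$. The real factor gives $|K_t|\le L/(q-p)$. ∎

## D Analysis of Theorem 3.3

Let $\mathbb L$ be the field generated over $\mathbb R$ by the series $\sigma^j\psi_i$ with $j\ge0$. Its subfield $\sigma\mathbb L$ is generated by those with $j\ge1$.

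**Lemma D.1.** *If $\psi_1,\dots,\psi_m$ are linearly independent over $\sigma\mathbb L$, then $(\rho,\gamma)$ is rigid.*

*Proof.* Let $\phi\ne0$ solve (1), with $c\phi=0$. Write $\phi=Bf$ as in Lemma A.1 with $\mathcal O=\mathbb L$, and let $\kappa$ be the length of $f$. By (1),
$$\phi=\Big(\sum_i\psi_iQ_i\,\sigma B\Big)\sigma f .$$
The $\mathbb L$-span of the $\kappa$ entries of $\sigma f$ thus contains a space of dimension $\kappa$. These entries are therefore independent over $\mathbb L$.

It follows from $c\phi=0$ that $\sum_i\psi_i\,cQ_i\,\sigma B=0$. The entries of $cQ_i\,\sigma B$ lie in $\sigma\mathbb L$, so $cQ_i\,\sigma B=0$ for each $i$. Hence $\sigma(cQ_i\phi)=0$. ∎

*Proof of (a).* Let $\mathbb F_0$ be the countable field generated over $\mathbb Q$ by the moments. After clearing denominators, a relation over $\sigma\mathbb L$ takes the form $\sum_i\psi_iF_i=0$, where each $F_i$ is a real polynomial in the $\sigma^j\psi_l$ with $j\ge1$. We show that every $F_i$ vanishes.

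All monomials involved have Taylor coefficients in $\mathbb F_0(\gamma)$. Expand the finitely many real coefficients of the polynomials in a basis over $\mathbb F_0(\gamma)$, treat each component separately, and clear denominators. This reduces the problem to polynomials with coefficients in $\mathbb F_0[\gamma]$.

The coefficient of $u^n$ in $F_i$ then lies in $\gamma^n\mathbb F_0[\gamma]$, because only indices $j\ge1$ occur. Since $\gamma$ is transcendental over $\mathbb F_0$, we may treat it as an indeterminate and regroup:
$$F_i=\sum_{k\ge0}\gamma^kp_{i,k}(u),\qquad p_{i,k}\in\mathbb F_0[u],\quad\deg p_{i,k}\le k .$$
The coefficient of $\gamma^k$ in the relation gives $\sum_ip_{i,k}\psi_i=0$. By polynomial independence, all $p_{i,k}$ vanish. Lemma D.1 applies. ∎

*Proof of (b).* Write $\psi=(\psi_1,\dots,\psi_m)$. A nontrivial polynomial relation can be written as
$$\sum_{l=0}^nu^{k_l}\langle a_l,\psi(u)\rangle=0,$$
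with distinct exponents $k_l$ and nonzero $a_l\in\mathbb R^m$. Define the multilinear form
$$\Lambda(x_0,\dots,x_n)=\det\big(\gamma^{jk_l}\langle a_l,x_j\rangle\big)_{j,l=0}^n .$$
It is not identically zero, because $\Lambda(x,\dots,x)$ is a nonzero Vandermonde determinant times $\prod_l\langle a_l,x\rangle$.

At $x_j=\psi(\gamma^ju)$, the matrix annihilates the vector $(u^{k_l})_l$. Hence the coefficients $\Lambda_w$ of the form satisfy
$$\sum_{|w|=n+1}\Lambda_w\prod_{j=0}^n\psi_{w_j}(\gamma^ju)=0 .$$
Setting $u=0$ gives $\sum_w\Lambda_w=0$.

The normalized positive and negative parts of $(\Lambda_w)$ are therefore two different laws for $(I_0,\dots,I_n)$ with the same law of $\sum_{t\le n}\gamma^tR_t$. Realize each on a finite tree of prefixes, followed by label $1$ forever. The two models have equal return distributions and different reward processes. ∎

*Proof of (c).* We show that the functions $\psi_i(\gamma^ju)$, for all $i$ and $j\ge0$, are algebraically independent over $\mathbb R$. Lemma D.1 then applies.

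Let $\mathbb F$ be the field generated over $\mathbb C$ by $u$ and all $e^{h(u)}$ with $h$ a real polynomial. Put $\varphi(x)=e^{-x^2/(2\tau)}$. Completing the square shows that $\psi_i(\gamma^ju)$ is a nonzero element of $\mathbb F$ times
$$Y_{ij}(u)=\int_0^1\varphi(x-l_i-\tau\gamma^ju)\,dx .$$
Moreover,
$$Y_{ij}'(u)=\tau\gamma^j\big[\varphi(\tau\gamma^ju+l_i)-\varphi(\tau\gamma^ju+l_i-1)\big]\in\mathbb F .$$

We use Ostrowski's theorem [17]. Let a field of meromorphic functions contain $\mathbb C$ and be closed under differentiation. If finitely many meromorphic functions have their derivatives in the field and are algebraically dependent over it, then some nontrivial $\mathbb C$-linear combination of them lies in the field.

It therefore suffices to exclude a nontrivial finite combination $Y=\sum a_{ij}Y_{ij}\in\mathbb F$. For such a combination, $Y'=\sum_hc_he^h$, where the $c_h$ are constants and the $h$ are distinct quadratics with $h(0)=0$.

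Some $c_h$ is nonzero. To see this, fix a $j$ that occurs and take the largest $l_i$ with $a_{ij}\neq0$. No other term is proportional to $\varphi(\tau\gamma^ju+l_i)$.

We finish with the classical Liouville-type argument. The functions $e^h$, with $h$ real and $h(0)=0$, are linearly independent over $\mathbb C(u)$ by their growth at $+\infty$. Order the polynomials $h$ by eventual dominance. Then $\mathbb F$ embeds in the field of Hahn series $\sum_hr_he^h$ with $r_h\in\mathbb C(u)$. Termwise differentiation is a derivation of this field. It agrees with the usual derivative on finite sums, and hence on $\mathbb F$.

Expanding $Y$ gives $r_h'+h'r_h=c_h$. A rational solution has no finite pole, since differentiation raises the order of a pole. A nonzero polynomial $r_h$ makes the left side nonconstant, since $\deg h'=1$. Thus every $c_h$ is zero, a contradiction. ∎

*Proof of (d).* Fix finitely many distinct monomials in the dilated transforms of the mixed laws. Their Taylor coefficients are polynomials in $\varepsilon$. By the proof of (c), some maximal minor of their coefficient matrix is nonzero at $\varepsilon=1$. The monomials are therefore linearly independent for all but finitely many $\varepsilon$.

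There are countably many such families of monomials. So algebraic independence holds outside a countable set of $\varepsilon$. For these $\varepsilon$ the laws are linearly independent, and Lemma D.1 applies. ∎

## E Analysis of Theorem 3.4

The second inequality holds because $x^j$ is Lipschitz on $[0,1/(1-\gamma)]$. Suppose the first fails for all choices of constants. Then for each $n$ there are $\theta_n,\theta_n'\in\Theta_d$ with
$$D_\beta(\theta_n,\theta_n')>n\max_{j\le n}\Big|\int x^j\,d(\eta_{\theta_n}-\eta_{\theta'_n})\Big|.\tag{4}$$

**Normalization.** Fix $n$ and stack the two models, suppressing $n$ from the notation. On row vectors, define the seminorm
$$\|y\|=\sum_w\beta^{|w|}\,|yQ_w\mathbf 1| ,$$
where the sum runs over all finite words. It is finite because $Q_w\ge0$ and $\sum_{|w|=k}Q_w\mathbf 1=\mathbf 1$. It satisfies
$$\|c\|=2\beta D_\beta(\theta_n,\theta_n')>0,\qquad \|y\|=|y\mathbf 1|+\beta\sum_i\|yQ_i\| .$$
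In particular, its null space is invariant under every map $y\mapsto yQ_i$.

Write $\phi=\sum_j\phi_ju^j$ and $\psi_i=\sum_j\psi_{i,j}u^j$. Then $\phi_0=\mathbf 1$, and for $j\ge1$ equation (1) reads
$$\Big(I-\gamma^j\sum_iQ_i\Big)\phi_j=\sum_{l<j}\gamma^l\sum_i\psi_{i,j-l}\,Q_i\phi_l .\tag{5}$$
The matrix on the left is invertible, and its inverse is a polynomial in $\sum_iQ_i$. By induction, each $\phi_j$ lies in the span of the vectors $Q_w\mathbf 1$. It is therefore annihilated by the null space.

We may thus pass to the quotient by the null space, a normed space of dimension between $1$ and $2d$. Let $M_i$ be the maps induced by the $Q_i$, and keep the notation $\phi_j$ for the induced functionals. Equations (1) and (5) hold with $M_i$ in place of $Q_i$, and
$$\|y\|=|y\phi_0|+\beta\sum_i\|yM_i\| .\tag{6}$$

The eigenvalues of a quotient map are among those of the original map. Hence $\sum_iM_i$ has spectral radius at most one. Also, the spectral radius of $Q_w$ is at most $\mathbf 1^\top Q_w\mathbf 1$, so for every $k$,
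$$\sum_{|w|=k}|\operatorname{tr}M_w|\le2d\sum_{|w|=k}\mathbf 1^\top Q_w\mathbf 1\le4d^2 .\tag{7}$$

**Passing to a limit.** By Auerbach's lemma, each quotient has coordinates in which $|y|_\infty\le\|y\|\le|y|_1$. By (6), the entries of $M_i$ are then bounded by $1/\beta$, and those of $\phi_0$ by $1$.

Pass to a subsequence along which the dimension is constant, the norms converge locally uniformly to a norm, and $M_i$, $\phi_0$ and $c/\|c\|$ converge. The limit of $\sum_iM_i$ has spectral radius at most one. So (5) shows inductively that every $\phi_j$ converges. The limit system satisfies (1), (6) and (7). From now on the notation refers to this system.

By (4), the limit of $c/\|c\|$ is a unit vector that annihilates every $\phi_j$. Thus the subspace $Y=\{y:y\phi=0\}$ is nonzero. By rigidity it is invariant under all $M_i$. Since $y\phi_0=0$ on $Y$, iterating (6) gives
$$\sum_{|w|=k}\|yM_w\|=\beta^{-k}\|y\|\qquad(y\in Y,\ k\ge0).\tag{8}$$

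**The trace bound excludes this growth.** Let $\mathfrak A$ be the algebra spanned by all $M_w$, including the identity, and put
$$J=\{X\in\mathfrak A:\operatorname{tr}(XX')=0\text{ for all }X'\in\mathfrak A\}.$$
This is an ideal. Its elements are nilpotent, because all their positive powers have trace zero.

Choose a minimal nonzero invariant subspace $Y_1\subset Y$ and a vector $0\ne y\in Y_1$. The subspace $yJ\subset Y_1$ is invariant. If it were nonzero it would equal $Y_1$, giving $y=yX$ for a nilpotent $X$, which is impossible. So $yJ=0$.

Choose a finite set $V$ of words such that the $M_v$, $v\in V$, span $\mathfrak A$. The seminorm $X\mapsto\sum_{v\in V}|\operatorname{tr}(XM_v)|$ on $\mathfrak A$ has null space $J$, on which $X\mapsto yX$ vanishes. Hence there is a constant $C_1$ with
$$\|yX\|\le C_1\sum_{v\in V}|\operatorname{tr}(XM_v)|\qquad(X\in\mathfrak A).$$
By (7), for every $k$,
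$$\sum_{|w|=k}\|yM_w\|\le C_1\sum_{v\in V}\sum_{|w|=k}|\operatorname{tr}M_{wv}|\le4d^2C_1|V| .$$
This contradicts (8) as $k\to\infty$. ∎

## F Omitted Proofs in Sections 2–4

*Proof of Proposition 2.1.* Let $h$ be $1$-Lipschitz and $G_t=\sum_{j<t}\beta^jR_j$. Write
$$h(G_\infty)-h(0)=\sum_t\big[h(G_{t+1})-h(G_t)\big].$$
The $t$-th term is a function of $R_0,\dots,R_t$ bounded by $\beta^t$ in absolute value. Its expectations under the two models differ by at most $2\beta^t\,\mathrm{TV}_t$. ∎

*Proof of Proposition 2.2.* Stack two models with equal return distributions, so that $c\phi=0$. Repeated use of rigidity gives $cQ_w\phi=0$ for all $w$. Setting $u=0$ gives $cQ_w\mathbf 1=0$. ∎

*Proof of Corollary 3.1.* We check condition (c) of Theorem 3.1.

(a) Multiply the rewards by $L$. If $L\ge\max\{p,q-p\}$, the sequences $(p,0,0,\dots)$ and $(0,q-p,q-p,\dots)$ have the same discounted sum.

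Conversely, suppose two distinct eventually periodic sequences have the same sum. Delete their common prefix and let $\xi_j$ be their differences, so that $\xi_0\ne0$. If $T$ is a common period, then $(1-x^T)\sum_j\xi_jx^j$ is an integer polynomial with constant term $\xi_0$ and root $p/q$. Hence $p\mid\xi_0$, which gives $L\ge p$. Moreover,
$$p\le|\xi_0|\le L\sum_{j\ge1}\gamma^j=\frac{Lp}{q-p},$$
which gives $L\ge q-p$.

(b) The return of an eventually periodic sequence $(w_t)$ is $\sum_rr\sum_t\gamma^t\mathbb 1\{w_t=r\}$, and the inner sums are rational. By linear independence, the return determines each inner sum. By (a) with $L=1$, each inner sum determines the corresponding indicator sequence. ∎

*Proof of Theorem 3.5.* Here the labels are $I_t=(S_t,A_t)$. Let $\mu_t,\mu_t'$ be the laws of $(S_t,A_t)$ under $P,P'$, and let $\omega_t,\omega_t'$ be the laws of $(S_t,A_t,S_{t+1})$. Entrywise in $(s,a,s')$,
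$$\mu_t\,(P-P')=(\omega_t-\omega_t')-(\mu_t-\mu_t')P' .$$
Both differences on the right concern functions of $(I_0,\dots,I_{t+1})$. So the left side has $\ell_1$ norm at most $4\,\mathrm{TV}_{t+1}$. Summing with weights $\gamma^t$ gives $\|P-P'\|_\mu\le4D_\gamma/\gamma$. Theorem 3.4 gives the lower bound with $c_*=\gamma/(4C)$.

For the upper bound, use common actions and rewards and maximally coupled transitions until the states first differ. This happens at time $t+1$ with probability at most
$$\tfrac12\sum_{s,a}\mu_t(s,a)\,\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1 .$$
On that event the returns differ by at most $\gamma^{t+1}/(1-\gamma)$. Summing over $t$ finishes the proof. ∎

*Proof of Theorem 3.6.* For $z\in\mathcal Z$ and small $\varepsilon>0$, the array $P+\varepsilon z$ is a kernel. Its vector of return distributions $\eta_\varepsilon$ satisfies
$$(\mathcal I-\mathcal T^\pi)(\eta_\varepsilon-\eta^\pi)=\varepsilon\,\mathbb G(z,\eta_\varepsilon).$$

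On vectors of signed measures of mass zero, $\mathcal T^\pi$ has norm at most $\gamma$ for the maximum of the $W_1$ norms. So $(\mathcal I-\mathcal T^\pi)^{-1}$ is bounded on the completion of this space [22, Appendix B].

By Theorem 3.5, $\eta_\varepsilon\to\eta^\pi$ at every state. Hence $\mathbb G(z,\eta_\varepsilon)\to\mathbb G(z,\eta^\pi)$, and
$$\varepsilon^{-1}\big(\eta_\varepsilon(s_0)-\eta^\pi(s_0)\big)\to\mathcal Lz .$$
Divide the inequalities of Theorem 3.5 by $\varepsilon$ and let $\varepsilon\to0$ to obtain the stated bounds.

The kernel of $\mathcal L$ on $\mathcal Z$ is therefore $\{z:\|z\|_\mu=0\}$. Its codimension is the stated sum, and $Z$ is nondegenerate on $\mathcal Z$. ∎

*Proof of Theorem 4.1.* The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that $\mathbb P(\mathrm{KS}(\bar\eta_N,\eta_\theta)>x)\le2e^{-2Nx^2}$. This gives the coverage. Any two elements of $\mathcal C_N(\alpha)$ have return distributions within $\sqrt{2\log(2/\alpha)/N}$ in KS. Now use $W_1\le\mathrm{KS}/(1-\gamma)$ and Theorem 3.4. ∎

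## G Technical Lemmas

**Lemma G.1.** *Let $\gamma$ be as in Theorem 3.1, and let $\Xi,\Delta\subset\mathbb R$ be finite. There is a finite set containing all terms of all sequences $x_0,\dots,x_k$, of any length, such that*
$$x_0=0,\qquad \xi_l:=\gamma x_{l+1}-x_l\in\Xi,\qquad x_k\in\Delta .$$

*Proof.* Solving the recursion forwards and backwards gives
$$x_l=\sum_{j<l}\gamma^{j-l}\xi_j=\gamma^{k-l}x_k-\sum_{l\le j<k}\gamma^{j-l}\xi_j .\tag{9}$$
Choose a basis of the $\mathbb Q(\gamma)$-span of $\Xi\cup\Delta$ and work with one coordinate at a time. We may thus assume $\Xi\cup\Delta\subset\mathbb Q(\gamma)$. We may also multiply all quantities by a fixed nonzero element of this field.

Suppose $\gamma$ is transcendental. After scaling, the elements of $\Xi\cup\Delta$ are integer polynomials in $\gamma$, of degree at most $a$ and with coefficients bounded by $b$. The second expression in (9) shows that $x_l$ is an integer polynomial. The first shows that its degree is at most $a$ and that its coefficients are bounded by $(a+1)b$. There are finitely many such polynomials.

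Suppose $\gamma$ is algebraic. After scaling, the elements of $\Xi\cup\Delta$ are algebraic integers. For each absolute value on $\mathbb Q(\gamma)$, use the first expression in (9) if $|\gamma|\ge1$ and the second if $|\gamma|<1$.

For non-Archimedean absolute values this gives $|x_l|\le1$, so $x_l$ is an algebraic integer. For Archimedean ones, $|\gamma|\ne1$ by hypothesis, and a geometric series bounds $|x_l|$ independently of the sequence. A number field contains only finitely many algebraic integers whose conjugates all obey a given bound. ∎
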